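# Geometric spacing of the pseudo-true mixing distribution in misspecified Poisson mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Poisson mixture model is fitted to independent counts whose distribution is not a Poisson mixture. We assume that all but finitely many of the true probabilities are given exactly by a mixing function with an exponential tail and finitely many changes of sign. A negative binomial distribution with too few zeros is an example.

In the first part we show that the atoms of the pseudo-true mixing distribution grow geometrically: the ratio of consecutive atoms tends to a number Λ > 1 from an explicit finite list. Between the atoms, the fitted probabilities exceed the true ones by exponentially large factors. If the mixing function is nonnegative and only the probabilities of 0 and 1 are exceptional, Λ depends only on the tail exponent, however slight the misspecification.

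In the second part we show, under the same assumptions, that the nonparametric maximum likelihood estimator has $(1+o_P(1))\ln\ln n/\ln\Lambda$ atoms. In a Dirichlet process mixture with a gamma base measure, the posterior number of clusters differs from this support size by a quantity bounded in probability.

## 1 Introduction

Mixed Poisson distributions have been a standard model for overdispersed counts since Greenwood, Yule (1920). Real counts rarely follow such a model exactly; for instance, zeros may be under-reported. It is natural to expect that a defect at a few small values has little effect on the fitted tail. We show that, for exponential tails, this expectation is false.

Let $p_\theta(k)=e^{-\theta}\theta^k/k!$, and let $p_Q=\int p_\theta\,Q(d\theta)$ for a probability measure $Q$ on $[0,\infty)$. The observations $X_1,\dots,X_n$ are independent with distribution $\mathbf q=(q_k)_{k\ge0}$. The model fitted to them is

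$$X_i\mid\theta_i\rightsquigarrow \mathrm{Po}(\theta_i),\qquad \theta_i\rightsquigarrow Q. \tag{1.1}$$

Patilea, Rolin (1995) studied this model without assuming it correct. They proved that asymptotic maximum likelihood estimators, including their smooth estimator, converge to the *pseudo-true* mixing distribution $Q_0$, the maximizer of $\sum_k q_k\ln p_Q(k)$. They left the form of $Q_0$ undetermined. They also noted that the posterior law of the equality structure of $\theta_1,\dots,\theta_n$ under a Dirichlet prior is essentially unknown.

Here is what is known about these objects.

- By Simar (1976), the maximum likelihood estimator (MLE) has at most about $\frac12\max_iX_i$ atoms. This bound is of order $\ln n$ for exponential tails; see also Polyanskiy, Wu (2020).
- Under misspecification, analyticity forces $Q_0$ to be discrete. The argument is familiar from rate-distortion theory (Rose (1994)), but it does not locate the atoms.
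- Rates of convergence to a pseudo-true value were obtained by Patilea (2001), Kleijn, van der Vaart (2006) and Guha, Ho, Nguyen (2021).
- For data from a finite mixture, the Dirichlet posterior is inconsistent for the number of components (Miller, Harrison (2014)). Ascolani (2026) proved logarithmic growth of the number of clusters for location kernels and a large enough concentration parameter.
- Cai, Campbell, Broderick (2021) proved that the posterior order of a finite mixture diverges when the truth is in the Kullback-Leibler support of the prior but is not a finite mixture.

We know of no earlier result that locates the atoms of an infinitely supported $Q_0$ under misspecification, or gives the resulting number of clusters.

Our assumption is that $\mathbf q$ is not a Poisson mixture, but that $q_k=\int p_\theta(k)g(\theta)d\theta$ for all large $k$, where $g(\theta)=e^{-u\theta+o(\theta)}$, $u>0$, and $g$ changes sign finitely often. In section 2 we prove that the atoms $\tau_j$ of $Q_0$ satisfy $\tau_{j+1}/\tau_j\to\Lambda$, where

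$$m\ln\Lambda+\frac{\Lambda\ln\Lambda}{\Lambda-1}=1+\ln(1+u) \tag{1.2}$$

for an integer $m\ge0$ that we bound explicitly. If $g\ge0$ and only $q_0$ and $q_1$ are exceptional, then $m=0$. Thus an arbitrarily small deficit of zeros in a negative binomial distribution replaces its gamma mixing density by atoms in asymptotically geometric progression.

In section 3 we turn to the estimators. The support size of the MLE, and the posterior number of clusters under a Dirichlet prior with gamma base measure, both equal $\#\{j:\tau_j\le\ln n\}+O_P(1)$. They therefore grow like $\ln\ln n/\ln\Lambda$. Section 4 gives examples and the limits of the results. The lemmas are proved in the Appendix.

## 2 The pseudo-true mixing distribution

The following two hypotheses are in force throughout sections 2 and 3 and the Appendix.

**H1:** *There are an integer $k_0\ge1$, a number $u>0$ and a real function $g$ on $(0,\infty)$ with $\sigma<\infty$ changes of sign, such that $\theta^{k_0}g(\theta)$ is integrable on bounded intervals, $\theta^{-1}\ln g(\theta)\to-u$ as $\theta\to\infty$, and*

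$$q_k=\int_0^\infty p_\theta(k)\,g(\theta)\,d\theta,\qquad k\ge k_0 .$$

**H2:** *$\mathbf q$ is not a Poisson mixture.*

Put $\gamma=1+u$ and $m_0=[(k_0+\sigma-1)/2]$, where $[\cdot]$ is the integer part. We write $\varepsilon_t$ for the unit mass at $t$, and $c,C$ for positive constants that may change from line to line. With $I(x,t)=x\ln(x/t)-x+t$, Stirling's formula gives

$$e^{-I(k,t)}/(e\sqrt k)\le p_t(k)\le e^{-I(k,t)},\qquad k\ge1. \tag{2.1}$$

Let $\bar g(t)=\gamma^{-1}e^{ut/\gamma}g(t/\gamma)$, so that $\bar g(t)=e^{o(t)}$. For $k\ge k_0$ we have $\bar q_k:=\gamma^kq_k=\int p_t(k)\bar g(t)dt$. For every $\eta>0$, the range $|t-k|>\eta k$ contributes exponentially little to this integral. Hence

$$\ln\bar q_k=o(k),\qquad \bar q_{k+1}/\bar q_k\to1. \tag{2.2}$$

Since $E\ln(X_1+1)<\infty$, the function $Q\mapsto\sum q_k\ln p_Q(k)$ attains a finite maximum at some $Q_0$ (Patilea, Rolin (1995), Lemma 2.4). The maximizer is unique. Indeed, strict concavity determines $p_{Q_0}(k)$ for all large $k$, say $k\ge k_1$. These values give the moments of $\theta^{k_1}e^{-\theta}Q_0(d\theta)$, a measure with an exponential moment.

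Write $p_*=p_{Q_0}$ and $r_k=q_k/p_*(k)$. Differentiating towards $\varepsilon_\theta$, by monotone convergence, gives the population form of the gradient condition of Lindsay (1983):

$$d(\theta):=\sum_{k\ge0}r_k\,p_\theta(k)\le1,\qquad\theta\ge0. \tag{2.3}$$

Since $\int d(\theta)\,Q_0(d\theta)=1$, equality holds on the support of $Q_0$. Taking $\theta=k$ in (2.3), and then using Poisson tail bounds, we obtain

$$r_k\le e\sqrt{k+1}, \tag{2.4}$$

$$\theta\text{ large and }d(\theta)\ge\tfrac12\quad\Rightarrow\quad r_k\ge\tfrac14\ \text{ for some }k\text{ with }|k-\theta|\le\theta^{2/3}. \tag{2.5}$$

Put $f_k=1-r_k$ and

$$F(z)=e^z(1-d(z))=\sum_{k\ge0}f_kz^k/k!.$$

This entire function satisfies $|F(z)|\le2e^{|z|}$ and is nonnegative on $[0,\infty)$. By H2 it is not identically zero, so $Q_0$ is discrete. The support of $Q_0$ is unbounded by (2.2) and (2.4).

Denote the positive atoms by $\tau_1<\tau_2<\cdots$ and their weights by $\pi_j$. Put $\pi_0=Q_0(\{0\})$ and $N(T)=\#\{j\ge1:\tau_j\le T\}$. Each $\tau_j$ is at least a double zero of $F$, and Jensen's formula gives $N(T)=O(T)$.

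It is convenient to remove the exponential decay. Put $t_j=\gamma\tau_j$, $\omega_j=\pi_je^{u\tau_j}$ and

$$R_k=\gamma^kp_*(k)=\sum_{j\ge1}\omega_jp_{t_j}(k)\quad(k\ge1),\qquad \nu=\sum_{j\ge1}\omega_j\varepsilon_{t_j}-\bar g(t)\,dt .$$

Then $R_k\ge e^{-o(k)}$, and

$$\nu_k:=\int p_t(k)\,\nu(dt)=R_k-\bar q_k=R_kf_k,\qquad k\ge k_0. \tag{2.6}$$

The proof exploits a mismatch of scales. An atom $\tau_j$ needs $p_*(k)/q_k$ to be small somewhere near $k=\tau_j$, while its own contribution to this ratio peaks near $k=\gamma\tau_j$. The first lemma expresses this after rescaling.

**LEMMA 2.1** *The ratios $R_{k+1}/R_k$ are bounded away from $0$ and $\infty$. Every sequence $T\to\infty$ has a subsequence along which $T^{-1}\ln R_{[Tx]}\to\psi(x)$ locally uniformly on $(0,\infty)$, and the sets $\{\tau_j/T\}$ converge in the Kuratowski sense to a closed subset $Z$ of $(0,\infty)$. There is $c_0\in(0,1)$ such that every such limit pair $(\psi,Z)$ has the following properties.*

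*P1) $\psi$ is continuous and nonnegative. It vanishes at every limit of points $\theta/T$ with $d(\theta)\ge\frac12$, and in particular on $Z$.*

*P2) For every $x>0$ there are $z\in Z\cap[c_0x,x/c_0]$ and $w\in\mathbb R$ such that the arc $y\mapsto w-I(y,\gamma z)$ lies below $\psi$ and touches it at $x$. Along a further subsequence, $(z,w)$ is a limit of points $(\tau_j,\ln\omega_j)/T$.*

*P3) Suppose $\psi(a)=\psi(b)=0$. If an arc lying below $\psi$ touches it at a point of $(a,b)$, then its vertex $\gamma z$ belongs to $(a,b)$.*

The second lemma counts atoms. It rests on Laguerre's refinement of Descartes' rule of signs (see Pólya, Szegő (1976), Part V). We write $S$ for a number of changes of sign.

**LEMMA 2.2** *Let $T,x>0$ and let $K\ge k_0$ be an integer. Suppose that $\sum_{k\le K'}f_kp_T(k)>0$ for all $K'\ge K$. Suppose also that $\int_{(0,y]}p_t(K)\nu(dt)$ is nonzero and has the same sign for all $y\ge x$. Then*

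$$2\,\#\{j:\tau_j<T\}\le k_0+S(\nu;(0,x]).$$

Call $\tau_j$ *$\alpha$-strong* if $\ln\omega_j\ge\alpha\tau_j$. Such an atom is exponentially heavier than $g$ would suggest. Part b) of the next lemma is the central step. It says that $Q_0$ cannot keep imitating $g$ at arbitrarily large scales.

**LEMMA 2.3** *a) For every $\alpha>0$, all sufficiently large $\alpha$-strong atoms $\tau_i$ satisfy $N(\gamma\tau_i)-i\le m_0$.*

*b) For some $\alpha>0$ there are infinitely many $\alpha$-strong atoms.*

The last lemma prevents two atoms from merging under rescaling. It is stated so as to cover the MLE as well.

**LEMMA 2.4** *Fix $\eta\in(0,\frac1{10})$. There is $c>0$ such that the following holds for all large $T$. Let $Q\ne\varepsilon_0$ give no mass to $\{\theta:|\gamma\theta-T|\le3\eta T\}$. Let $\tilde q_k\ge0$ satisfy*

$$D(\theta):=\sum_k\tilde q_k\,p_\theta(k)/p_Q(k)\le1,\qquad\theta\ge0.$$

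*For $k\in[T/2,2T]$, suppose that $\tilde q_k\le(k+2)^3q_k$, and that $\tilde q_k\ge q_k/2$ whenever $\tilde q_{k'}>0$ for some $k'\in[k+T^{1/4},2T]$.*

*Then $D=1$ at no more than one point $\tau$ of $[(1-\eta)T,(1+\eta)T]$. If there is such a point, $1-D(\theta)\ge c\min\{1,(\theta-\tau)^2/T\}$ on this interval.*

Put $\phi(y)=y/(1-e^{-y})-1$. Then $\phi(0+)=0$, and $\frac12<\phi'<1$ on $(0,\infty)$. Equation (1.2) reads $my+\phi(y)=\ln\gamma$ with $y=\ln\Lambda$. For each $m\ge0$ it therefore has a unique solution $\Lambda>1$, and

$$\Lambda^m<\gamma<\Lambda^{m+1}. \tag{2.7}$$

We can now prove the main result.

**PROPOSITION 2.5** *Assume H1 and H2. There is an integer $m$ with $0\le m\le m_0$ such that the following holds, with $\Lambda$ given by (1.2).*

*a) As $j\to\infty$,*

$$\frac{\tau_{j+1}}{\tau_j}\to\Lambda,\qquad \frac{\ln\pi_j}{\tau_j}\to I(\Lambda^m,\gamma)-u<0 .$$

*In particular $N(T)\sim\ln T/\ln\Lambda$.*

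*b) Uniformly in $k\in[\tau_{j+m},\tau_{j+m+1}]$,*

$$\tau_j^{-1}\ln\frac{p_*(k)}{q_k}=I(\Lambda^m,\gamma)-I(k/\tau_j,\gamma)+o(1).$$

*If $k/\tau_j$ stays in a compact subset of $(\Lambda^m,\Lambda^{m+1})$, the right side is eventually bounded below by a positive constant, and $p_*(k)\sim\pi_jp_{\tau_j}(k)$.*

*c) For all large $\theta$, $\ 1-d(\theta)\ge c\min\{1,\ \min_j(\theta-\tau_j)^2/\theta\}$.*

**Proof:** *Step 1: every limit set is locally finite.* By P1 and P3, any two points of $Z$ are separated by a point of $\gamma Z$. So if $\#(Z\cap(z,\gamma z))\le m_0$, induction gives

$$\#\big(Z\cap(\gamma^pz,\gamma^{p+1}z)\big)\le m_0+p,\qquad p\ge0. \tag{2.8}$$

Fix $p$ with $c_0\gamma^{p+1}\ge3$. Consider a limit pair whose scales $T$ are $\alpha$-strong atoms. By Lemma 2.3 a), (2.8) holds with $z=1$. Hence some $x\in(\gamma^{p+1},\gamma^{p+2})$ is at logarithmic distance at least $\ln\gamma/(2(m_0+p+1))$ from $\gamma Z$. The arc that P2 provides at $x$ satisfies

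$$3\le z\le\gamma^{p+2}/c_0,\qquad w\ge I(x,\gamma z)\ge2\alpha_0z,$$

where $\alpha_0>0$ does not depend on $\alpha$.

This holds for every such limit pair. Therefore every sufficiently large $\alpha$-strong atom $\tau_i$ is followed by an $\alpha_0$-strong atom in $[2\tau_i,\,2\gamma^{p+2}\tau_i/c_0]$. Starting from Lemma 2.3 b) and iterating, we obtain $\alpha_0$-strong atoms that tend to infinity with bounded successive ratios. By Lemma 2.3 a), every limit set then satisfies (2.8) for arbitrarily small $z$. So it is locally finite.

By P2 we may write $Z=\{z_i\}_{i\in\mathbb Z}$ in increasing order, with bounded ratios $z_{i+1}/z_i$.

*Step 2: a monotone index.* For $z\in Z$ put $\Delta(z)=\#(Z\cap(z/\gamma,z])\ge1$. By P3,

$$\Delta(z_{i+1})=\Delta(z_i)+1-\#\big(\gamma Z\cap(z_i,z_{i+1}]\big)\le\Delta(z_i).$$

Let $m+1$ be the least value of $\Delta$ over all points of all limit sets. Consider a limit pair with $\Delta(z_0)=m+1$. Then $\Delta(z_i)=m+1$ for all $i\ge0$. For these $i$, the only point of $\gamma Z$ in $(z_i,z_{i+1}]$ is $\gamma z_{i-m}$, and it lies in the open interval.

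By P2 and P3, $\psi$ coincides on $[z_i,z_{i+1}]$ with a single arc having this vertex. The arc vanishes at both ends, so $I(z_i,\gamma z_{i-m})=I(z_{i+1},\gamma z_{i-m})$. Equivalently,

$$\ln\gamma+\ln z_{i-m}=\ln z_i+\phi\big(\ln(z_{i+1}/z_i)\big),\qquad i\ge0. \tag{2.9}$$

We claim that $z_{i+1}/z_i=\Lambda$ for all $i\ge-m$. For $m=0$ this is (2.9). For $m\ge1$ put $x_i=\ln z_i-i\ln\Lambda$. The mean value theorem turns (2.9) into

$$x_{i-m}=(1-a_i)x_i+a_ix_{i+1},\qquad c\le a_i\le1-c .$$

For $i\ge-m$, let $o_i$ be the oscillation of $x_i,\dots,x_{i+m}$, and put $i'=i+m^2+m$. By iteration, each of $x_i,\dots,x_{i+m}$ is a convex combination of $x_{i'},\dots,x_{i'+m}$. The weight of $x_{i'}$ is at least $c^m$, because every integer in $[m^2,m^2+m]$ is a sum of $m$ terms equal to $m$ or $m+1$. Hence $o_i\le(1-c^m)o_{i'}$. The $o_i$ are bounded, so they vanish, and the claim follows.

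For $i\ge1$ we have $z_i\notin\gamma Z$. Apply Lemma 2.4 at the scale $Tz_i$, with $Q=Q_0$ and $\tilde q=\mathbf q$. It shows that eventually exactly one of the points $\tau_j/T$ lies near $z_i$.

*Step 3: the minimal index persists.* Fix $\gamma'\in(\gamma,\Lambda^{m+1})$. Call $\tau_j$ *regular* if $(\tau_j/\gamma',\tau_j]$ contains at most $m+1$ atoms. If rescaled regular atoms converge to $z$, then $\Delta(z)\le m+1$, and so $\Delta(z)=m+1$.

In the situation of Step 2, the atom near $Tz_{m+1}$ is eventually regular. This has two consequences. First, there are infinitely many regular atoms. Second, taking regular atoms as scales, every sufficiently large regular atom $\tau_j$ is followed by another one in $(\tau_j,\Lambda^{m+2}\tau_j]$.

It follows that every limit set contains arbitrarily small points with $\Delta=m+1$. So the description of Step 2 is valid on all of $(0,\infty)$, for every limit pair.

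*Step 4: conclusion.* Take $T=\tau_j$. The only possible limit set is $\{\Lambda^i\}_{i\in\mathbb Z}$, with exactly one atom near each of its points. Thus $\tau_{j+1}/\tau_j\to\Lambda$. Moreover,

$$\psi(x)=I(\Lambda^m,\gamma)-I(x,\gamma)\quad\text{on }[\Lambda^m,\Lambda^{m+1}].$$

By P2, $\tau_j^{-1}\ln\omega_j\to I(\Lambda^m,\gamma)$. By (2.7), this limit lies in $(0,u-\ln\gamma]$. This proves a) and the expansion in b), whose main term is positive inside the interval by strict concavity.

Let $k/\tau_j\to x\in(\Lambda^m,\Lambda^{m+1})$. Suppose that the terms of $R_k$ other than the $j$-th did not have an exponentially smaller sum. Then, as in the proof of P2, the largest of them would produce an arc touching $\psi$ at $x$. By P3 its vertex would be $\gamma$, so a second atom would lie near $\tau_j$. This is impossible, and b) is proved.

Part c) follows from P1 away from the atoms and from Lemma 2.4 near them. Finally, all large atoms are $\alpha$-strong for some fixed $\alpha>0$, and $N(\gamma\tau_i)-i=m$ for large $i$ by (2.7). Lemma 2.3 a) gives $m\le m_0$.

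Q.E.D.

## 3 The MLE and the Bayesian equality structure

Put $\ell=\ln n$, $K_n=\ell/\ln\gamma$ and

$$N_n=N(\ell)\sim\ln\ln n/\ln\Lambda .$$

Let $p_{n,k}$ be the observed frequencies and $M_n=\max_iX_i$. By (2.2), $M_n\le(1+o_P(1))K_n$. By Proposition 2.5, for fixed $A>0$,

$$N(A\ell)=N_n+O(1),\qquad\prod_{\tau_j\le A\ell}\big(\ell^Ce^{C\tau_j}\big)=n^{O(1)}. \tag{3.1}$$

Let $V_j=[(1-\eta)\tau_j,(1+\eta)\tau_j]$ and $\kappa_j=[\gamma\tau_j]$. By (2.7) we can fix $\eta\in(0,\frac1{10})$ so small that, for large $j$, the interval $[(1-3\eta)\tau_j,(1+3\eta)\tau_j]$ meets no $\gamma V_i$ and no $V_i$ with $i\ne j$.

**LEMMA 3.1** *There is $\zeta>0$ such that the following holds for all large $j$. If $|p_Q(k)/p_*(k)-1|\le\zeta$ for $k=\kappa_j,\kappa_j+1,\kappa_j+2$, then $Q(V_j)\ge e^{-C\tau_j}$.*

**PROPOSITION 3.2** *Assume H1 and H2. Let $\hat N_n$ be the number of atoms of the MLE $\hat Q_n$ over all probability measures on $[0,\infty)$. There is a constant $B$ such that $P(|\hat N_n-N_n|\le B)\to1$.*

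**Proof:** By the inequalities of Markov and Chebyshev, the following hold with probability tending to one:

$$\chi^2:=\sum_{k\le2K_n,\ q_k>0}\frac{(p_{n,k}-q_k)^2}{q_k}\le\frac{\ell^2}n,$$

$$p_{n,k}\le(k+2)^3q_k\ \text{ for all }k,\qquad p_{n,k}\ge q_k/2\ \text{ whenever }nq_k\ge\ell^2. \tag{3.2}$$

The statements below are also understood to hold with probability tending to one.

Put $\hat p=p_{\hat Q_n}$, $h_k=\hat p(k)/p_*(k)$ and $H^2=\sum q_k(\sqrt{h_k}-1)^2$. This is a weighted Hellinger distance of the kind used by Patilea (2001). The definition of the MLE gives $\sum p_{n,k}(\sqrt{h_k}-1)\ge0$, and (2.3) gives $\sum q_kh_k\le1$. Therefore

$$H^2\le2\sum_k(p_{n,k}-q_k)(\sqrt{h_k}-1)\le2\chi H+2\sum_{k>2K_n}q_k ,$$

so $H^2\le C\ell^2/n$. For each $\epsilon>0$ it follows that

$$\max\{|h_k-1|:\ k\le(1-\epsilon)K_n,\ q_k>0\}\to0. \tag{3.3}$$

Lemma 3.1 and (3.1) now give $\hat N_n\ge N_n-O(1)$.

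For the upper bound put $\hat r_k=p_{n,k}/\hat p(k)$ and $\hat d(\theta)=\sum\hat r_kp_\theta(k)$. These satisfy (2.3)–(2.5), and $\hat d=1$ on the support of $\hat Q_n$. By (3.3) and dominated convergence, $\hat d\to d$ locally uniformly in the complex plane. By Hurwitz's theorem, each fixed bounded interval contains $O(1)$ atoms of $\hat Q_n$.

Let $\hat\tau\ge T_0$ be an atom, where $T_0$ is a large constant. By (2.5) and (3.2), there is $k\le M_n$ with $|k-\hat\tau|\le\hat\tau^{2/3}$ and $\hat p(k)\le4(k+2)^3q_k$. Put $k'=[(1-2\epsilon)k]$, so that (3.3) applies at $k'$ and $k'+1$.

The ratio $(i+1)\hat p(i+1)/\hat p(i)$ is nondecreasing in $i$, by the Cauchy-Schwarz inequality. At $i=k'$ it is at least $ck'$, by Lemma 2.1 and (3.3). Hence $\hat p(k')\le C^{k-k'}\hat p(k)$, and

$$\ln(p_*(k')/q_{k'})\le C\epsilon k,$$

with $C$ independent of $\epsilon$. Choose $\epsilon$ small and then $T_0$ large. Proposition 2.5 b) then forces $\hat\tau\in\bigcup_jV_j$.

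We can now apply Lemma 2.4 with $T=\tau_j$, $Q=\hat Q_n$ and $\tilde q_k=p_{n,k}$, for all large $j$ with $\tau_j\le2K_n$. Only its last hypothesis needs checking, and by (3.2) it suffices to show $nq_k\ge\ell^2$. This is clear if $T\le K_n/4$. If $T>K_n/4$, then $p_{n,k'}>0$ implies $nq_{k'}\ge(k'+2)^{-3}$, and so $nq_k\ge(k'+2)^{-3}e^{cT^{1/4}}\ge\ell^2$.

Each of these $V_j$ thus contains at most one atom, and $\hat N_n\le N_n+O(1)$.

Q.E.D.

Consider now the Bayesian version of (1.1):

$$\theta_i\mid G\rightsquigarrow G,\qquad G\rightsquigarrow\mathcal Di(w_0G_0),$$

where $w_0>0$ is fixed and $G_0$ is a gamma distribution. The equalities among $\theta_1^n=(\theta_1,\dots,\theta_n)$ divide the sample into $L(n)$ clusters. We call the common value in a cluster its *label*.

Let $\Pi$ denote the prior. When the clusters are listed in random order, the prior law of their number $L$, sizes $n_l$ and labels $\mu_l$ is (Antoniak (1974))

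$$\frac{n!\,\Gamma(w_0)}{\Gamma(n+w_0)}\ \frac1{L!}\prod_{l=1}^L\frac{w_0}{n_l}\,G_0(d\mu_l),\qquad\sum_ln_l=n. \tag{3.4}$$

Put $h_\theta=p_\theta/p_*$. The posterior probability of a set $A$ is $W(A)/W_n$, where

$$W(A)=\int_A\prod_{i=1}^nh_{\theta_i}(X_i)\,\Pi(d\theta_1^n)$$

and $W_n$ is the total mass of $W$. The event

$$E_n=\Big\{M_n\le2K_n,\ \sum_k|p_{n,k}-q_k|\le\ell/\sqrt n\Big\}$$

has probability tending to one, since $\sum\sqrt{q_k}<\infty$.

**LEMMA 3.3** *For large $n$, $W_n\ge n^{-N_n-C}$ on $E_n$.*

**PROPOSITION 3.4** *Assume H1 and H2, and let $G_0$ be a gamma distribution. For every sequence $B_n\to\infty$,*

$$\Pi\big(|L(n)-N_n|>B_n\mid X_1,\dots,X_n\big)\to0\quad\text{in probability.}$$

*In particular, $L(n)/\ln\ln n\to1/\ln\Lambda$ in posterior probability.*

**Proof:** *Step 1: localization.* Put $\bar p(k)=n^{-1}\sum_ip_{\theta_i}(k)$. Say that $\theta_1^n$ *fits* if

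$$L(n)\le\ell^2,\qquad\sum_i(1-d(\theta_i))\le\ell^2,\qquad\sup_k|r_k\bar p(k)-q_k|\le3\ell/\sqrt n. \tag{3.5}$$

We change measure as in Kleijn, van der Vaart (2006):

$$E[\mathbf 1_{E_n}W(A)]=\int_A\prod_id(\theta_i)\ \tilde P(E_n)\,\Pi(d\theta_1^n).$$

Under $\tilde P$ the $X_i$ are independent, with probabilities $r_kp_{\theta_i}(k)/d(\theta_i)$.

The first condition in (3.5) fails with prior probability at most $n^Ce^{-\ell^2}$, because $e^{L(n)}$ has prior mean at most $n^C$. If the second fails, then $\prod d(\theta_i)\le e^{-\ell^2}$. If the second holds, the $\tilde P$-mean of $p_{n,k}$ is within $\ell^2/n$ of $r_k\bar p(k)$. Failure of the third then gives $\tilde P(E_n)\le2e^{-2\ell^2}$ by Hoeffding's inequality.

By Lemma 3.3 and Markov's inequality, the posterior probability of fitting tends to one. For a fitting $\theta_1^n$,

$$|\bar p(k)/p_*(k)-1|\le n^{-1/5}\qquad\text{if }k\le K_n/4\text{ and }q_k>0. \tag{3.6}$$

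*Step 2: one large cluster for each atom.* Let $\mathcal J=\{j\ge j_0:\tau_j\le a\ell\}$, with $j_0$ large and $a>0$ small. Its cardinality is $J=N_n+O(1)$.

Let $\theta_1^n$ fit. By (3.5), (3.6) and Lemma 3.1, for each $j\in\mathcal J$ there is a cluster with label $\mu_j\in V_j$ and size

$$n_j\ge n\,\ell^{-2}e^{-C\tau_j}. \tag{3.7}$$

Choose one such cluster and call it the $j$-th *leader*. In particular $L(n)\ge J$. By (3.5) and Proposition 2.5 c),

$$|\mu_j-\tau_j|\le n^{-1/2}\ell^2e^{C\tau_j}\le n^{-1/4}, \tag{3.8}$$

where the last inequality holds for $a$ small.

*Step 3: the prior cost of the leaders.* Fix the sizes and labels of the other clusters, and the labels of the leaders. For each $i\in\mathcal J$, the last condition in (3.5) confines $\sum_{j\in\mathcal J}n_jp_{\mu_j}(\kappa_i)$ to an interval of length at most $\sqrt n\,\ell e^{C\tau_i}$.

Consider the matrix $\big(\pi_jp_{\mu_j}(\kappa_i)/p_*(\kappa_i)\big)_{i,j\in\mathcal J}$. By Proposition 2.5 b) and (3.8), its diagonal entries are at least $\frac34$ and its off-diagonal row sums are at most $\frac14$. All its eigenvalues therefore have modulus at least $\frac12$. By (3.1),

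$$\big|\det\big(p_{\mu_j}(\kappa_i)\big)\big|\ge2^{-J}\prod_{i\in\mathcal J}p_*(\kappa_i)\ge n^{-C}.$$

Attach a unit cube to each admissible vector $(n_j)$. This changes each of the linear forms by at most $J$. Comparing volumes shows that there are at most $n^{J/2+C}$ admissible vectors.

By (3.1), (3.7) and (3.8), we also have $\prod_j(w_0/n_j)\le n^{-J+C}$, and the labels of the leaders range over a set of $G_0^{\otimes J}$-measure at most $n^{-J/2+C}$. Summing and integrating over the leaders in (3.4) thus gives at most $n^{-J+C}$, whatever the other clusters are.

*Step 4: few other clusters are heavy.* Proposition 2.5 c), together with the analyticity of $d$ on bounded intervals, gives $G_0(1-d\le t)\le Ct^b$ for some $b>0$. Hence $\int d^s\,dG_0\le Cs^{-b}$, and

$$\beta:=\sum_{s\ge1}\frac{w_0}s\int d(\theta)^s\,G_0(d\theta)<\infty .$$

Call a cluster *heavy* if its size exceeds $n^\epsilon$ or it contains an observation larger than $K_n/4$. Call it *light* otherwise.

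Take the expectation of $W$ over the data and use (3.4). The likelihood factor of a leader has mean at most one. Each other cluster contributes a factor at most $\beta$. If it is required to be heavy, it contributes at most

$$Cn^{-b\epsilon}+w_0n^\epsilon\sum_{k>K_n/4}r_k\,p_{G_0}(k).$$

This is at most $n^{-c}$ for a suitably small $\epsilon\in(0,\frac1{10})$, by (2.4) and the geometric decay of $p_{G_0}$.

The fitting configurations with at least $B$ heavy non-leaders therefore have expected $W$-mass at most $e^\beta n^{-J+C-cB}$. By Lemma 3.3, their posterior probability tends to zero if the constant $B$ is large enough.

*Step 5: few clusters are light.* Let $D\subset\{1,\dots,n\}$ have $s\le n^\epsilon$ elements, all with $X_i\le K_n/4$. Condition on $(\theta_{i'})_{i'\notin D}$, and let the indices of $D$ arrive last in the Pólya urn. Up to a common factor, making $D$ a new cluster has weight

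$$w_0(s-1)!\int\prod_{i\in D}h_\theta(X_i)\,G_0(d\theta),$$

while distributing $D$ among the existing clusters has weight at least

$$\prod_{i\in D}\ \sum_{i'\notin D}h_{\theta_{i'}}(X_i).$$

Suppose that $(\theta_{i'})_{i'\notin D}$ is the restriction of a fitting configuration. By (3.6) and the bound $h_\theta(X_i)\le n^{1/3}$, the last product is at least $n^s(1-2n^{-1/5})^s\ge n^s/2$. So the posterior probability that $\theta_1^n$ fits and has $D$ as a light cluster is at most

$$2w_0(s-1)!\,n^{-s}\int\prod_{i\in D}h_\theta(X_i)\,G_0(d\theta).$$

Sum over $D$ and average over the data. The expected number of light clusters on fitting configurations is at most $2\beta$.

Altogether $J\le L(n)\le J+B+O_P(1)$ under the posterior.

Q.E.D.

## 4 Examples and concluding remarks

H1 holds with $\sigma=0$ for a negative binomial or Poisson-inverse Gaussian distribution in which finitely many probabilities are changed and the others rescaled. If the change consists in lowering the probability of zero, by any amount, H2 holds too. Indeed, a mixing distribution would have to equal $g(\theta)d\theta$ on $(0,\infty)$, and this measure has mass greater than one.

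Two further examples, both with $k_0=1$, are:

- Fisher's logarithmic series, with $g(\theta)\propto\theta^{-1}e^{-u\theta}$;
- a negative binomial variable of shape $s$ increased by one, with $g(\theta)\propto(\gamma\theta-s+1)\theta^{s-2}e^{-u\theta}$.

Whenever $k_0+\sigma\le2$, as in these two examples and under zero deflation, we have $m=0$. Proposition 2.5 then gives

$$\frac{\Lambda\ln\Lambda}{\Lambda-1}=1+\ln(1+u),\qquad\ln\pi_j\sim-\tau_j\ln(1+u),\qquad\limsup_k p_*(k)^{1/k}=\frac1{1+\ln(1+u)},$$

whereas $q_k^{1/k}\to1/(1+u)$. For $u=1$ one finds $\Lambda\approx3.21$.

The pseudo-true empirical Bayes rule becomes a staircase. For $k/\tau_j$ in compact subsets of $(1,\Lambda)$ we have $(k+1)p_*(k+1)/p_*(k)\sim\tau_j$, although $(k+1)q_{k+1}/q_k\sim k/\gamma$. The smooth estimator of Patilea, Rolin (1995) converges to the same $Q_0$, by their Proposition 3.3.

The exact representation in H1 cannot be replaced by an asymptotic one. Take $h>2\pi$, $Q(\{jh\})\propto e^{-ujh}$ for $j\ge0$, and

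$$F(\theta)=1-\cos(2\pi\theta/h)=\sum_kf_k\theta^k/k!,\qquad q_k=(1-f_k)\,p_Q(k).$$

Here $f_0=0$, $|f_k|\le(2\pi/h)^k$, and $F$ vanishes on the support of $Q$. So $\mathbf q$ is a probability distribution different from $p_Q$. Condition (2.3) holds, so $Q$ is pseudo-true and H2 is satisfied. The poles of the generating function of $p_Q$ show that $q_k=C\gamma^{-k}(1+O(e^{-ck}))$. Yet the atoms are equally spaced.

Several questions remain open. We have not decided whether $m\ge1$ actually occurs under H1 when $k_0+\sigma\ge3$. The results are asymptotic for fixed $\mathbf q$, and give no bound on the scale at which geometric spacing sets in. Other power series families, and tails that are not exponential, are not treated.

## A Appendix

**Proof of Lemma 2.1**

By (2.1) we can choose $c_0$ so that, for large $k$, the atoms outside $[c_0k,k/c_0]$ contribute at most $e^{-k}$ to $R_k=\gamma^k\sum\pi_jp_{\tau_j}(k)$ and to $R_{k+1}$. This is negligible, since $R_k\ge e^{-o(k)}$. For the remaining atoms, the ratio $p_{t_j}(k+1)/p_{t_j}(k)=t_j/(k+1)$ is bounded away from $0$ and $\infty$. This proves the first assertion.

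Since also $R_k\le\gamma^k$, the Arzelà-Ascoli theorem and the compactness of Kuratowski convergence provide the subsequence. P1 follows from (2.2), (2.4) and (2.5).

There are $O(k)$ atoms in $[c_0k,k/c_0]$, so one of them has $\omega_jp_{t_j}(k)\ge cR_k/k$. Take $k=[Tx]$ and pass to a subsequence along which $(\tau_j,\ln\omega_j)/T\to(z,w)$. By (2.1),

$$T^{-1}\ln\big(\omega_jp_{t_j}([Ty])\big)\to w-I(y,\gamma z)\qquad\text{for all }y>0.$$

This gives P2.

In P3 the arc is strictly concave, nonpositive at $a$ and $b$, and nonnegative at an intermediate point. Its vertex therefore lies in $(a,b)$.

Q.E.D.

**Proof of Lemma 2.2**

We use Descartes' rule in the following form (Karlin (1968)). Inside its interval of absolute convergence, the bilateral Laplace transform of a nonzero function has at most as many real zeros, counted with multiplicity, as the function has changes of sign.

Let $\Phi(s)=\int e^{sy}\mu(dy)$ converge absolutely on $(s_1,s_2]$, and put $U(y)=\int_{(-\infty,y]}e^{s_2v}\mu(dv)$. By Fubini's theorem,

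$$\Phi(s)=(s_2-s)\int e^{(s-s_2)y}U(y)\,dy,\qquad s_1<s<s_2 .$$

Since $U(-\infty)=0$, the function $U$ has no more changes of sign on $(-\infty,y_2]$ than $\mu$ has. So if $U$ is nonzero and of constant sign on $[y_2,\infty)$, then $\Phi$ has at most $S(\mu;(-\infty,y_2])$ zeros in $(s_1,s_2)$.

Apply this first to $F(e^s)$, with $s_1=-\infty$, $s_2=\ln T$ and $y_2=K$. We get

$$2\,\#\{j:\tau_j<T\}\le S(f_0,\dots,f_K)\le k_0+S(f_{k_0},\dots,f_K).$$

By (2.6), the last count is at most the number of zeros of $s\mapsto\int t^se^{-t}\nu(dt)$ in $(k_0,K)$. A second application, with $y=\ln t$, bounds this number by $S(\nu;(0,x])$.

Q.E.D.

**Proof of Lemma 2.3**

a) Take $T=K=[t_i]+1$ and $x=t_i$. By (2.1) and (2.2), $r_k$ is exponentially small for $|k-K|\le\eta K$, with $\eta$ depending on $\alpha$. Together with (2.4), this gives $d(K)\to0$. For $K'\ge K$ we thus have

$$\sum_{k\le K'}f_kp_K(k)\ge\sum_{k\le K}p_K(k)-d(K)>0 .$$

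Also, $\omega_ip_{t_i}(K)$ is exponentially large, while $\int p_t(K)|\bar g(t)|dt=e^{o(K)}$. So Lemma 2.2 applies. Since $S(\nu;(0,t_i])\le\sigma+2i-1$, we obtain $2N(t_i)\le k_0+\sigma+2i-1$.

b) Suppose the contrary, so that $\ln\omega_j\le o(\tau_j)$. Then every arc in P2 has $w\le0$. By P1, every limit pair has $\psi=0$ and $Z=(0,\infty)$. Hence

$$\ln R_k=o(k),\qquad\tau_{j+1}/\tau_j\to1,\qquad|\nu|([t,t+1])\le e^{o(t)}. \tag{A.1}$$

Let $\lambda\in[-\infty,1]$ be the abscissa of convergence of $\int_0^\infty e^{-\zeta\theta}F(\theta)d\theta$. We rule out $\lambda<1$ and $\lambda=1$ in turn.

*The case $\lambda<1$.* We use two classical facts. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at the positive point of its circle of convergence. By Landau's theorem, the Laplace transform of an eventually nonnegative function is singular at its abscissa of convergence, if this is finite (Widder (1941), Chapter II).

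Put $\lambda_+=\max(\lambda,0)$. The series $B(\zeta)=\sum f_k\zeta^{-k-1}$ converges for $|\zeta|>1$, and it equals the Laplace transform of $F$ for $\operatorname{Re}\zeta>1$. So $B$ is analytic outside $\{|\zeta|\le1,\ \operatorname{Re}\zeta\le\lambda_+\}$. We have Pólya's representation (Boas (1954), Chapter 5)

$$F(z)=\frac1{2\pi i}\oint e^{\zeta z}B(\zeta)\,d\zeta, \tag{A.2}$$

where the contour surrounds any compact convex set outside which $B$ is analytic.

Let $F_0(z)=\sum_{k\ge k_0}f_kz^k/k!$. For small $s$, (2.6) gives

$$\sum_{k\ge k_0}R_kf_k^2\,s^k=\int e^{-t}F_0(st)\,\nu(dt).$$

By (A.1) and (A.2), the right side is analytic in a complex neighborhood of $[0,1/\lambda_+)$. By Pringsheim's theorem, the series has radius of convergence at least $1/\lambda_+$. Since $R_k=e^{o(k)}$,

$$\limsup_k|f_k|^{1/k}\le\sqrt{\lambda_+},\qquad\limsup_k|\nu_k|^{1/k}\le\sqrt{\lambda_+}. \tag{A.3}$$

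If $\lambda<0$, then $B$ is entire and vanishes at infinity. This gives $F\equiv0$, contrary to H2. Thus $0\le\lambda<1$, and $B$ is analytic outside

$$\mathcal K=\{|\zeta|\le\sqrt\lambda,\ \operatorname{Re}\zeta\le\lambda\}.$$

Next consider

$$\Phi(s)=\int t^{k_0}e^{(s-1)t}\nu(dt)=\sum_{j\ge0}\frac{(j+k_0)!}{j!}\,\nu_{j+k_0}\,s^j .$$

By (A.1) and (A.3), it extends analytically to

$$\Omega=\{\operatorname{Re}s<1\}\cup\{|s|<\lambda^{-1/2}\},$$

where $\Omega=\mathbb C$ if $\lambda=0$. The function $F(t/\gamma)$ vanishes at every $t_j$. So for large negative $s$,

$$-\int_0^\infty t^{k_0}e^{(s-1)t}F(t/\gamma)\,\bar g(t)\,dt=\frac1{2\pi i}\oint\Phi(s+\zeta/\gamma)\,B(\zeta)\,d\zeta. \tag{A.4}$$

The integrand on the left is eventually nonnegative, and $\bar g(t)=e^{o(t)}$. By Landau's theorem, the left side is singular at $s^*=1-\lambda/\gamma$.

On the other hand, let $s\le s^*$ be real and let $\zeta\in\mathcal K$. Then $\operatorname{Re}(s+\zeta/\gamma)\le1$, with equality only if $s=s^*$ and $\operatorname{Re}\zeta=\lambda$. In that case

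$$|s+\zeta/\gamma|^2\le1+\lambda(1-\lambda)<1/\lambda .$$

Thus $s+\mathcal K/\gamma\subset\Omega$ for all $s\le s^*$. With a contour close to $\mathcal K$, the right side of (A.4) continues analytically along the real axis through $s^*$. This is a contradiction.

*The case $\lambda=1$.* Fix a small $\epsilon>0$. There are arbitrarily large $T$ with

$$\sum_kf_kp_T(k)=e^{-T}F(T)\ge e^{-\epsilon T}.$$

Let $K$ be the largest $k$ such that $|f_k|p_T(k)\ge e^{-\epsilon T}/(2(k+1)^2)$. Since $\sum_k1/(2(k+1)^2)<1$, such a $k$ exists, and the first hypothesis of Lemma 2.2 holds.

For large $T$, (2.1) and (2.4) give $|K/T-1|\le C\sqrt\epsilon$, and (2.6) gives $|\nu_K|\ge e^{-2\epsilon T}$. Take $x=\sqrt\gamma\,T$. By (A.1),

$$\int_{(x,\infty)}p_t(K)\,|\nu|(dt)\le e^{-cT},$$

where $c$ depends only on $\gamma$ once $\epsilon$ is small. For $2\epsilon<c$ the second hypothesis of Lemma 2.2 holds too. Therefore

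$$2N(T)\le k_0+\sigma+2N(T/\sqrt\gamma)$$

for arbitrarily large $T$. This contradicts $\tau_{j+1}/\tau_j\to1$.

Q.E.D.

**Proof of Lemma 2.4**

Put $\rho_k=\tilde q_k/p_Q(k)$. As in (2.4), $\rho_k\le e\sqrt{k+1}$. Write $p_Q(k)/q_k=a_k+b_k$, where $a_k$ comes from $\{\gamma\theta<T\}$ and $b_k$ from $\{\gamma\theta>T\}$. By (2.2), in the window $|k-T|\le2\eta T$,

$$a_{k+1}\le e^{-c}a_k,\qquad b_{k+1}\ge e^cb_k .$$

Suppose that $\rho_k\ge T^{-4}$ at two points of the window more than $T^{1/3}$ apart. Then $a_k+b_k\le CT^7$ at both points. At an integer nearest their midpoint, $a_k+b_k\le CT^7e^{-cT^{1/3}}$ and $\tilde q_k\ge q_k/2$. This contradicts the bound on $\rho_k$. So $\rho_k<T^{-4}$ in the window, except on an interval of length at most $T^{1/3}$.

Write $D=D_0+D_1$, where $D_0$ is the sum over this short interval. We work on $|\theta-T|\le\eta T$ and differentiate with respect to $\ln\theta$. Poisson moment and tail bounds give $D_1=O(T^{-4})$ and $D_1',D_1''=O(T^{-3})$. If $D_0\equiv0$ there is nothing to prove.

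Otherwise $(\ln D_0)''$ equals $-\theta$ plus the variance of a distribution on the short interval, so it is at most $-T/2$. Hence $\{D_0\ge\frac12\}$ is an interval. Also $|D_0'|\le TD_0$ and $|D_0''|\le2T^2D_0$. On $\{D_0\ge\frac12\}$ we therefore have

$$(\ln D)''=(\ln D_0)''+O(T^{-2})\le-T/3,$$

and elsewhere $D\le\frac23$. Since a point with $D(\tau)=1$ is a maximum of $D$, both conclusions follow.

Q.E.D.

**Proof of Lemma 3.1**

Let $k=\kappa_j$. The probability measure $p_\theta(k)Q(d\theta)/p_Q(k)$ has $s$-th moment

$$\frac{(k+s)!\,p_Q(k+s)}{k!\,p_Q(k)} .$$

By Proposition 2.5 b), this equals $\tau_j^s(1+O(\zeta)+o(1))$ for $s=1,2$. For $\zeta$ small and $j$ large, Chebyshev's inequality gives $V_j$ mass at least $\frac12$ under this measure. Hence $Q(V_j)\ge p_Q(k)/2\ge e^{-C\tau_j}$.

Q.E.D.

**Proof of Lemma 3.3**

We bound the prior mass of a neighborhood of $Q_0$, in the manner of Ghosal, van der Vaart (2001). By Proposition 2.5 a), choose $A$ so that $\sum_{\tau_j>A\ell}\pi_j\le n^{-5}$.

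Put $\delta=n^{-1/2}\ell^{-3}$, and let $U_j=[\tau_j,\tau_j+\delta]$ for $\tau_j\le A\ell$. If $\pi_0>0$, add $U_0=[0,n^{-5}]$. Let $U$ be the union of these intervals. Let $\mathcal G$ be the set of $G$ such that

$$G(U^c)\le n^{-5},\qquad|G(U_j)/\pi_j-1|\le\delta\quad(j\ne1).$$

On $\mathcal G$ we also have $G(U_1)=\pi_1+O(\delta)$.

The masses $G(U_j)$ and $G(U^c)$ have a Dirichlet distribution. Its parameters $\alpha_j=w_0G_0(U_j)$ satisfy $c\delta e^{-C\tau_j}\le\alpha_j\le C\delta$ for $j\ge1$, and $n^{-C}\le\alpha_0\le n^{-c}$ if $U_0$ is present. On $\mathcal G$ we have $G(U_j)^{\alpha_j}\ge\frac12$. Also $1/\Gamma(\alpha_j)\ge\alpha_j$. Integrating the Dirichlet density and using (3.1) gives

$$\Pi(\mathcal G)\ge n^{-C}\prod_{\tau_j\le A\ell}\big(c\,\delta^2e^{-C\tau_j}\big)\ge n^{-N_n-C}. \tag{A.5}$$

For $G\in\mathcal G$ define $\xi(k)=\int_Uh_\theta(k)\,G(d\theta)-1$. For $k\le2K_n$ we have $p_*(k)\ge n^{-3}$, and hence $|\xi(k)|\le C\delta\ell$. For all $k$ we have $|\xi(k)|\le Ce^{C\delta k}$, so that

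$$\sum_{k>2K_n}q_k|\xi(k)|=o(1/n).$$

The bound $|d(z)|\le e^{|z|-\operatorname{Re}z}$ and Cauchy's estimates show that $d'$ and $d''$ are bounded on $[0,\infty)$. Moreover $d(\tau_j)=1$ and $d'(\tau_j)=0$, and $d(0)=1$ if $\pi_0>0$. Therefore

$$\sum_kq_k\,\xi(k)=\int_Ud(\theta)\,G(d\theta)-1\ge-C\delta^2 .$$

On $E_n$, using $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, we obtain uniformly in $G\in\mathcal G$

$$\sum_{i=1}^n\ln\frac{p_G(X_i)}{p_*(X_i)}\ge-o(1)-C\sqrt n\,\delta\ell^2-Cn\delta^2\ell^2=-o(1).$$

Finally, $W_n=\int\prod_i\big(p_G(X_i)/p_*(X_i)\big)\,\Pi(dG)$, so the lemma follows from (A.5).

Q.E.D.
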